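\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\R}{\mathbb R}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Optimal Unbiased Estimation beyond the Maximal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin and Peng showed that no unbiased estimator of the upper mean of a maximal distribution exceeds the sample maximum. We extend their theorem to samples carrying unknown noise of size at most $\sigma$. One exactly unbiased estimator dominates every average of $m$ consecutive observations up to $C\sigma\min\{1,\sqrt{\log(en/m)/m}\}$, and this order is optimal for each $m\le n/2$. The case $\sigma=0$ is their theorem. For an arbitrary sublinear distribution and a bounded test function, we also construct exactly unbiased estimators and prove their optimality with sharp constants.

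\medskip
\noindent{\bf Keywords:} sublinear expectation, maximal distribution, unbiased estimation, max-mean estimator.
\end{abstract}

\section{Introduction}

Peng's theory of sublinear expectations \cite{Peng} describes data whose law may change from one observation to the next within an unknown set. Its law of large numbers says that averages converge in law to a maximal distribution $M_{[\lmu,\bmu]}$. Estimating the lower mean $\lmu$ and the upper mean $\bmu$ is therefore the first statistical problem of the theory.

For an i.i.d.\ sample from $M_{[\lmu,\bmu]}$, Jin and Peng \cite{JP} proved that $\max_iX_i$ is the largest unbiased estimator of $\bmu$. Li, Liu and Lu \cite{LLL} later derived it as a maximum likelihood estimator. Being large matters: the sample mean is also unbiased, but it misses $\bmu$ when the mean equals $\bmu$ only part of the time. For other distributions, \cite{JP} proposed the maximum of block averages, on asymptotic grounds. This max-mean estimator and its moving-window version are used in risk prediction \cite{PYY,PY}. With $k$ blocks of length $m$, Fang, Peng, Shao and Song \cite[Proposition 2.1]{FPSS} bounded its mean squared excess over $\bmu$ by $Ck/m$, assuming second moments. But it is biased, and it requires a choice of $m$. We know of no earlier finite-sample version of the theorem of \cite{JP} for noisy data. (Classical unbiasedness for the largest of several means, discussed in \cite{vH}, is a different requirement.)

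In this paper we give such a version. For a maximal distribution observed with bounded noise, we construct an exactly unbiased estimator that dominates all moving-window averages at once, up to a loss of optimal order. We also show that a bound on the noise is necessary. We then treat $\hE[\varphi(X)]$ for an arbitrary distribution of $X$ and bounded $\varphi$. There we determine the best possible loss up to $O(m^{-1/2})$, uniformly in the window length $m$ and the value of the window average, and we attain it without bias.

Section 2 collects the tools. Section 3 treats the noisy maximal distribution, and Section 4 treats general distributions.

\section{Preliminary}

\subsection{Sublinear expectations and independence}

A sublinear expectation $\hE$ is a monotone, constant preserving, subadditive and positively homogeneous functional. We only need bounded random variables. The distribution of a variable $X_1$ with values in a compact interval is described by a nonempty set $\mathcal P$ of probability measures on that interval:
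\[
\hE[\varphi(X_1)]=\sup_{P\in\mathcal P}\int\varphi\,dP .
\]
Every such set occurs \cite{Peng}. We put $\bmu=\hE[X_1]$ and $\lmu=-\hE[-X_1]$. The maximal distribution corresponds to $\mathcal P=\{\delta_\mu:\lmu\le\mu\le\bmu\}$.

Throughout, $X_1,\dots,X_n$ are i.i.d.\ in Peng's sense. This means that for continuous $f$ the value $\hE[f]:=\hE[f(X_1,\dots,X_n)]$ equals $V_0$, where
\begin{equation}\label{rec}
V_n=f,\qquad V_{i-1}(x_1,\dots,x_{i-1})=\sup_{P\in\mathcal P}\int V_i(x_1,\dots,x_i)\,P(dx_i).
\end{equation}
Each $V_i$ is continuous. If $f$ is nondecreasing (in each coordinate), so is each $V_i$. The letters $E$ and $\Pr$ refer to classical probability.

A \emph{window} is a nonempty set $I$ of consecutive integers in $\{1,\dots,n\}$. We write $\bar x_I$ for the average of $x$ over an index set $I$, and $\bar x$ for the full average.

\subsection{Multi-affine functions}

A function is \emph{multi-affine} if it is affine in each coordinate. A function $g$ on $\{a,b\}^n$ has the multi-affine extension $x\mapsto Eg(Y)$ to $[a,b]^n$, where the $Y_i\in\{a,b\}$ are independent with means $x_i$. The extension is nondecreasing if $g$ is. If the sample lies in $[a,b]^n$, then (\ref{rec}) gives
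\begin{equation}\label{ma}
\hE[f]=f(\bmu,\dots,\bmu)\quad\text{for nondecreasing multi-affine $f$ on }[a,b]^n.
\end{equation}

\subsection{Binomial tails}

For $u,q\in[0,1]$ let $\kl(u,q)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q}$, with the usual conventions. This function is jointly convex, and for $0<q<1$ it satisfies the standard bounds
\begin{equation}\label{kl}
\max\big\{2(u-q)^2,\ (\sqrt{1-q}-\sqrt{1-u})^2\big\}\le\kl(u,q)\le\frac{(u-q)^2}{q(1-q)}.
\end{equation}
Put $d(u,q)=\sqrt{\kl(u,q)}$ if $u>q$, and $d(u,q)=0$ otherwise. For $0<q<u$ the upper bound in (\ref{kl}) gives $-\partial_qd=(u-q)/(2q(1-q)d)\ge1$. Hence
\begin{equation}\label{slope}
d(u,p)\ge d(u,q)+q-p\qquad(0\le p\le q\le u).
\end{equation}

Let $m\bar Y$ be binomial with parameters $(m,p)$, and let $mv$ be an integer. Zubkov and Serov \cite{ZS} proved that, for $p,v\in(0,1)$,
\[
\Pr(\bar Y\ge v)\ge1-\Phi\big(\operatorname{sgn}(v-p)\sqrt{2m\kl(v,p)}\big),
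\]
where $\Phi$ is the standard normal distribution function. Thus $\Pr(\bar Y\ge p)\ge1/2$ when $mp$ is an integer. Since $1-\Phi(\sqrt2z)\ge\pi^{-1/2}\int_z^{z+1}e^{-t^2}dt$, also
\begin{equation}\label{bin}
\Pr(\bar Y\ge v)\ge\pi^{-1/2}\exp\big\{-(1+\sqrt m\,d(v,p))^2\big\}.
\end{equation}
Both consequences are immediate when $p$ or $v$ is $0$ or $1$.

\section{Main result}

Fix a known $\sigma\ge0$. The model $\mathcal M_\sigma$ consists of the distributions
\[
\hE[\varphi(X_1)]=\sup_{\lmu\le\mu\le\bmu}\ \sup_{Q\in\mathcal Q}\int\varphi(\mu+t)\,Q(dt).
\]
Here the real numbers $\lmu\le\bmu$ are unknown, and $\mathcal Q$ is an unknown nonempty set of mean-zero laws on $[-\sigma,\sigma]$. So $\mathcal M_0$ is exactly the family of maximal distributions.

\begin{definition}
An estimator is a continuous function $f$ of the sample. As in \cite{JP}, it is \textbf{unbiased} in a model if $\hE[f]=\bmu$ for every distribution of the model. Its \textbf{overshoot} is the supremum of $\hE[(f-\bmu)^+]$ over the model.
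\end{definition}

Results for $\lmu$ follow by reflection, so we consider only $\bmu$. Set
\[
D=\{x\in\R^n:\max_ix_i-\min_ix_i\le2\sigma\},\qquad r_m=\sqrt{\frac{\log(en/m)}m},
\]
and define $x^*\in D$ by $x_i^*=\max\{x_i,\max_jx_j-2\sigma\}$. The first lemma reduces our task to finding a polynomial.

\begin{lemma}\label{ext}
Let $h$ be multi-affine on $\R^n$, with $h(t,\dots,t)=t$ for all $t$ and $\partial_ih\ge0$ on $D$ for all $i$. Then $T(x)=h(x^*)$ is nondecreasing and unbiased in $\mathcal M_\sigma$, and $T(x)\ge\max_ix_i-2\sigma$.
\end{lemma}

\begin{proof}
Since $D$ is convex, $h$ is nondecreasing on $D$. Hence $T$ is nondecreasing and $T(x)\ge\min_ix_i^*\ge\max_ix_i-2\sigma$. In (\ref{rec}) we may therefore take $\mu=\bmu$ at every step. The remaining laws have mean $\bmu$ and are carried by $[\bmu-\sigma,\bmu+\sigma]$. On the corresponding cube $T=h$, so $V_0=h(\bmu,\dots,\bmu)=\bmu$.
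\end{proof}

We now construct the polynomial. Step 1 uses the stability of a maximum under exponential perturbations, an idea from Kalai and Vempala \cite{KV}.

\begin{lemma}\label{poly}
Let $\sigma>0$. There is an $h$ as in Lemma \ref{ext} such that $h(x)\ge\bar x_I-C\sigma r_{|I|}$ for all $x\in D$ and all windows $I$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By scaling, let $2\sigma=1$. For $n\le3$ take $h=\bar x$. Now let $n\ge4$. Call a window dyadic if it is $\{(j-1)m+1,\dots,jm\}$ with $m$ a power of two. Let $A$ be a residue class modulo $4$ in $\{1,\dots,n\}$ and $R$ its complement. Then $|R|>|A|$.

\emph{Step 1: a smoothed maximum.} For dyadic $I$ of length $m\ge4$ we have $|I\cap A|=m/4$. For these $I$ and $y\in\R^A$ put
\[
S_I(y)=e^{-8r_m}\bar y_{I\cap A}-8r_m+\frac{\xi_I}{mr_m},\qquad H(y)=E\max_IS_I(y),
\]
where the $\xi_I$ are independent standard exponential variables. Let $F$ be the multi-affine function that agrees with $H$ on $\{-1,1\}^A$. We claim that on $[-1,1]^A$
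\begin{equation}\label{F}
\partial_aF\ge0,\qquad\sum_{a\in A}\partial_aF\le1,\qquad F(z)-F(0)\ge\bar z_{I\cap A}-17r_{|I|}.
\end{equation}

Let $q_I(y)$ be the probability that $I$ attains the maximum. Ties have probability zero, so the convex function $H$ is differentiable, with
\[
\partial_aH(y)=\sum_{I\ni a}\frac{e^{-8r_{|I|}}q_I(y)}{|I\cap A|}\ge0.
\]
This gives the first claim. Raising $y_a$ by at most $2$ raises $S_I$ by at most $8/|I|$ and lowers no other score. Condition on the other scores and use $\Pr(\xi_I>t-s)\le e^s\Pr(\xi_I>t)$ for $s\ge0$. We see that $q_I$ grows by a factor of at most $e^{8r_{|I|}}$. Lowering $y_a$ does not increase $\partial_aH$, by convexity. So if $y,y'\in[-1,1]^A$ differ only at $a$, then
\[
\partial_aH(y')\le\sum_{I\ni a}\frac{q_I(y)}{|I\cap A|}.
\]
Let $Y$ have independent $\pm1$ coordinates with mean $z$. Then $\partial_aF(z)$ is the expectation of $\partial_aH(Y')$, where $Y'$ is $Y$ with coordinate $a$ replaced by an independent uniform point of $[-1,1]$. Therefore $\sum_a\partial_aF(z)\le E\sum_Iq_I(Y)=1$.

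Next, $F(z)\ge ES_I(Y)\ge\bar z_{I\cap A}-16r_{|I|}$. When $z=0$, take $m=|I|$ and $\theta=mr_m/2\ge\sqrt m/2$. Using $\cosh t\le e^{t^2/2}$ and $Ee^{\xi_I/2}=2$, we get
\[
ES_I(Y)^+\le\frac{Ee^{\theta S_I(Y)}}\theta\le\frac2\theta\,e^{2\theta^2/m-8r_m\theta}\le\frac4{\sqrt m}\Big(\frac m{en}\Big)^{7/2}.
\]
There are at most $n/m$ dyadic windows of length $m$. Summing over powers of two gives $F(0)\le4e^{-7/2}n^{-1/2}\sum_m(m/n)^2\le n^{-1/2}\le r_{|I|}$. This proves (\ref{F}).

\emph{Step 2: removing the unknown location.} For a uniformly random injection $\tau:A\to R$, define
\[
h_A(x)=\bar x_R+EF\big((x_a-x_{\tau(a)})_{a\in A}\big)-F(0).
\]
The pairs $\{a,\tau(a)\}$ are disjoint, so $h_A$ is multi-affine. Clearly $h_A(t,\dots,t)=t$. Let $x\in D$. All the differences lie in $[-1,1]$ and $Ex_{\tau(a)}=\bar x_R$. Hence (\ref{F}) gives $h_A(x)\ge\bar x_{I\cap A}-17r_{|I|}$, and $\partial_ah_A(x)\ge0$ for $a\in A$. For $j\in R$,
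\[
\partial_jh_A(x)=\frac1{|R|}\Big(1-\sum_{a\in A}E\big[\partial_aF\big((x_b-x_{\tau(b)})_b\big)\,\big|\,\tau(a)=j\big]\Big).
\]
Let $\tau'$ be a uniform injection from $A$ into $R\setminus\{j\}$, which exists because $|R|>|A|$. Given $\tau(a)=j$, the restriction of $\tau$ to $A\setminus\{a\}$ has the same law as that of $\tau'$. Moreover $\partial_aF$ does not depend on coordinate $a$. So the sum equals $E\sum_a\partial_aF((x_b-x_{\tau'(b)})_b)\le1$, and $\partial_jh_A(x)\ge0$.

\emph{Step 3: all windows.} Let $h$ be the average of the four functions $h_A$. It satisfies the hypotheses of Lemma \ref{ext}, and $h\ge\bar x_I-17r_{|I|}$ on $D$ for every dyadic $I$. (For $|I|\le2$, use $h\ge\max_ix_i-1$.) Any window $I$, of length $m$, is a disjoint union of dyadic windows $I'$ with at most two of each length. Since $t\log(en/t)$ increases on $(0,n]$,
\[
\sum_{I'}\frac{|I'|}m\,r_{|I'|}\le2r_m\sum_{i\ge0}\sqrt{2^{-i}(1+i)}\le13r_m.
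\]
Averaging the bounds for the $I'$ with weights $|I'|/m$ finishes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold in $\mathcal M_\sigma$ for all $n\ge1$ and $\sigma\ge0$.
\begin{itemize}
\item[(i)] Every unbiased estimator satisfies $f(x)\le\max_ix_i$ on $\R^n$.
\item[(ii)] There is a nondecreasing unbiased estimator $T$, with overshoot at most $C\sigma/\sqrt n$, such that
\[
T(x)\ge\bar x_I-C\sigma\min\{1,r_{|I|}\}\quad\text{for all $x\in\R^n$ and all windows $I$}.
\]
\item[(iii)] For every unbiased $f$ and every $m\le n/2$, there are $x\in\R^n$ and a window $I$ of length $m$ such that $f(x)\le\bar x_I-c\sigma\min\{1,r_m\}$.
\end{itemize}
\end{theorem}

For $\sigma=0$, parts (i) and (ii) say that $T=\max_ix_i$ is the largest unbiased estimator and that $T\le\bmu$ quasi surely. This is the theorem of \cite{JP}.

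\medskip
\begin{proof}
(i) We use the argument of \cite{JP}. Under the maximal distribution on $[\min_ix_i,\max_ix_i]$, (\ref{rec}) gives $f(x)\le\hE[f]=\max_ix_i$.

(ii) Let $T(x)=h(x^*)$, with $h$ from Lemma \ref{poly}, or $h=\bar x$ if $\sigma=0$. Since $x^*\ge x$, the two lemmas give everything except the overshoot. As $(T-\bmu)^+$ is nondecreasing, we may assume $\lmu=\bmu$ when computing its expectation. Then (\ref{rec}) gives $\hE[(\bar x-\bmu)^2]\le\sigma^2/n$. The bound for the full window gives
\[
(T-\bmu)^+=T-\bmu+(\bmu-T)^+\le T-\bmu+|\bar x-\bmu|+C\sigma/\sqrt n.
\]
By subadditivity, $\hE[(T-\bmu)^+]\le(C+1)\sigma/\sqrt n$.

(iii) The case $\sigma=0$ follows from (i) at $x=0$, so let $\sigma=1$. Take classical independent fair signs as the sample. Then $Ef=0$. Let $W_1,\dots,W_k$ be the averages over $k=\lfloor n/m\rfloor\ge2$ disjoint windows of length $m$, and let $M=\max_jW_j$. It suffices to show $EM\ge c\min\{1,r_m\}$.

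For $s>0$, symmetry gives $\Pr(M<-s)=\Pr(W_1>s)^k\le\frac12\Pr(M>s)$. Hence $EM\ge\frac12EM^+$. Put $t=\min\{1,\sqrt{(\log k)/(2m)}\}$. Some possible value of $W_1$ lies in $[t,t+2/m]$, so (\ref{kl}) and (\ref{bin}) give
\[
\Pr(W_1\ge t)\ge\pi^{-1/2}e^{-(3+t\sqrt m)^2}\ge\pi^{-1/2}e^{-18}/k.
\]
Thus $\Pr(M\ge t)$, and with it $EM/t$, is at least an absolute positive constant. Finally $\log(en/m)\le\log(2ek)\le4\log k$.
\end{proof}

\begin{remark}
Suppose the observations are classically independent, with means $\theta_i$ and noise bounded by $\sigma$. Every unbiased $f$ has $Ef\le\max_i\theta_i$ by (\ref{rec}), whereas $ET\ge\max_I(\bar\theta_I-C\sigma r_{|I|})$. So if $\theta_i=\theta(i/n)$ with $\theta$ continuous on $[0,1]$, then $\sup_fEf-ET\to0$. In this sense $T$ is asymptotically the largest of all unbiased estimators. For Lipschitz $\theta$ the gap is $O((\log n/n)^{1/3})$.
\end{remark}

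The next proposition explains the form of Theorem \ref{main}. With noise there is no pointwise largest estimator, the order of the observations must be used, and a bound $\sigma$ must be known. Part (b) is an analogue of the uniqueness theorem of Halmos \cite{Ha}.

\begin{proposition}\label{rigid}
Let $n\ge2$ and $\sigma>0$.
\begin{itemize}
\item[(a)] $\mathcal M_\sigma$ has no largest unbiased estimator.
\item[(b)] Every permutation invariant unbiased estimator in $\mathcal M_\sigma$ equals $\bar x$ on $D$. The largest nondecreasing one is $\frac1n\sum_ix_i^*$.
\item[(c)] An estimator is unbiased in $\mathcal M_\sigma$ for all $\sigma$ if and only if it has the form $\sum_iw_i(x_1,\dots,x_{i-1})x_i$ with $w_i\ge0$ and $\sum_iw_i=1$. For such an $f$ and $m\le n/2$, the function $\max_{|I|=m}\bar x_I-f(x)$ is unbounded above.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Both $x_1$ and $x_2$ are unbiased. A function above both has positive mean when the sample consists of independent fair signs times $\sigma$.

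For (b) and (c), let $f$ be unbiased in $\mathcal M_\sigma$, fix $\mu$, and put $J=[\mu-\sigma,\mu+\sigma]$. We show that
\begin{equation}\label{aff}
f(x_1,\dots,x_i,\mu,\dots,\mu)\text{ is affine and nondecreasing in $x_i$ on }J^i.
\end{equation}
Form the $V_i$ with $[\lmu,\bmu]=[\mu-\sigma,\mu]$ and with $\mathcal Q$ the set of all admissible noise laws. Let $P$ have mean $\mu$ and support equal to $J$. The continuous functions $V_{i-1}-\int V_i\,P(dx_i)$ are nonnegative. Their $P^n$-integrals add up to $V_0-\int f\,dP^n$, which is zero because $\{P\}$ also belongs to the model. Hence they vanish on $J^{i-1}$. Replacing $P$ by $(P+P')/2$, we get $V_{i-1}=\int V_i\,P'(dx_i)$ on $J^{i-1}$ for every law $P'$ on $J$ with mean $\mu$. The choice $P'=\delta_\mu$ identifies $V_i$ with the function in (\ref{aff}). Two-point laws then show that it is affine in $x_i$. Its slope is nonnegative because $\delta_{\mu-\sigma}$ is allowed in (\ref{rec}).

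(b) By (\ref{aff}) with $i=n$ and symmetry, $f$ is a linear combination of elementary symmetric polynomials on $J^n$. Unbiasedness at point masses gives $f(t,\dots,t)=t$, which forces $f=\bar x$ on $J^n$. These cubes cover $D$. If $f$ is nondecreasing, then $f(x)\le f(x^*)=\frac1n\sum_ix_i^*$, and the last function is unbiased by Lemma \ref{ext}.

(c) Sufficiency follows by applying (\ref{rec}) to $f-\bmu=\sum_iw_i(x_i-\bmu)$. Conversely, (\ref{aff}) now holds on $\R^i$ for every $\mu$. We show by downward induction that
\[
f(x_1,\dots,x_i,\mu,\dots,\mu)=\alpha_i(x_1,\dots,x_i)+\beta_i(x_1,\dots,x_i)\,\mu,\qquad\beta_i\ge0,
\]
starting from $\alpha_n=f$ and $\beta_n=0$. By (\ref{aff}), $\alpha_i$ and $\beta_i$ are affine in $x_i$. Being nonnegative, $\beta_i$ does not depend on $x_i$. Write $\alpha_i=\alpha_{i-1}+w_ix_i$, where $w_i\ge0$ by (\ref{aff}), and put $\beta_{i-1}=\beta_i+w_i$. This completes the step. At $i=0$ we have $\alpha_0=0$ and $\beta_0=1$, which gives the stated form.

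Finally, let $x$ consist of $m$ zeros followed by $n-m$ copies of $t$. Then $f(x)=\gamma t$ with $\gamma$ independent of $t$, while $\max_{|I|=m}\bar x_I=t^+$. The difference $t^+-\gamma t$ is unbounded above on $\R$.
\end{proof}

\section{General estimator}

Consider an i.i.d.\ sample from an arbitrary sublinear distribution on $\R^d$, and a bounded Lipschitz test function $\varphi$. After applying $\varphi$ and rescaling, estimating $\hE[\varphi(X)]$ means estimating the upper mean of an i.i.d.\ sample in $[0,1]$. So in this section the model consists of \emph{all} sublinear distributions on $[0,1]$. We compare estimators by the value they guarantee once a high window average has been seen.

\begin{definition}
For an estimator $f$ on $[0,1]^n$, $m\le n$ and $u\in[0,1]$, the \textbf{guaranteed value} is
\[
G_f(m,u)=\min\{f(x):\ \bar x_I\ge u\text{ for some window $I$ of length }m\}.
\]
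\end{definition}

Fix an integer $1\le N\le n$. It sets the permitted overshoot at $N^{-1/2}$, and $N=n$ requires no tuning. For $m\le N$ put
\[
b_m=\Big(\log\frac nm+\frac12\log\frac Nm\Big)^{1/2},\qquad\ell_m(u)=\min\{q\in[0,u]:m\kl(u,q)\le b_m^2\}.
\]
For $u>0$ we have $\sqrt m\,d(u,\ell_m(u))=b_m$. Thresholds that depend on the window length go back to D\"umbgen and Spokoiny \cite{DS}; see \cite{FMS} for likelihood ratios. We need two lemmas. The second uses the peeling argument of Garivier and Capp\'e \cite{GC}.

\begin{lemma}\label{ell}
The function $\ell_m$ is convex and nondecreasing. If $0\le v-u\le1/m$, then $\ell_m(v)-\ell_m(u)\le\min\{(1+b_m)^2/m,\ 4/\sqrt m\}$.
\end{lemma}

\begin{proof}
Joint convexity of $\kl$ makes $\ell_m$ convex, and $\ell_m\ge0=\ell_m(0)$ then makes it nondecreasing. So we may take $v=1$ and $u=1-1/m$. The case $m=1$ is trivial, so let $m\ge2$ and $q=\ell_m(u)$. By (\ref{kl}), $\sqrt{1-q}\le(1+b_m)/\sqrt m$, which gives the first bound.

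Put $\gamma=b_m^2/m$, so that $\ell_m(1)=e^{-\gamma}$. The binary entropy of $u$ is at most $(1+\log m)/m$. Hence $u\log(1/q)\le\gamma+(1+\log m)/m$, and
\[
e^{-\gamma}-q\le e^{-\gamma}\Big(\log\frac1q-\gamma\Big)\le\frac{e^{-\gamma}(\gamma+1+\log m)}{um}\le\frac{2(2+\log m)}m\le\frac4{\sqrt m}.
\]
This is the second bound.
\end{proof}

Let $\Omega_s$ be the set of points of $\{0,1\}^n$ with exactly $s$ ones.

\begin{lemma}\label{tail}
Let $\cC$ be a family of windows with a common point and with lengths in $[m,2m)$. Let $Z$ be uniform on $\Omega_s$, and $p=s/n$. For $z\ge1$,
\[
\Pr\Big(\max_{I\in\cC}\sqrt{|I|}\,d(\bar Z_I,p)\ge z\Big)\le12z^4e^{-z^2}.
\]
\end{lemma}

\begin{proof}
We may assume $0<p<1$. Let $Y$ have independent Bernoulli$(p)$ coordinates. The event is increasing and $\Pr(\sum_iY_i\ge s)\ge1/2$. So its probability for $Z$ is at most twice its probability for $Y$.

Put $k=\lceil z^2\rceil$ and $m_j=m(1+j/k)$. Fix $0\le j<k$ and consider windows with $m_j\le|I|<m_{j+1}$. If one of them can realize the event, there is $u\in(p,1]$ with $\kl(u,p)=z^2/m_{j+1}$. A window that realizes it has $\bar Y_I\ge u$, and therefore
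\[
\prod_{i\in I}\Big(\frac up\Big)^{Y_i}\Big(\frac{1-u}{1-p}\Big)^{1-Y_i}\ge e^{|I|\kl(u,p)}\ge e^{z^2-1}.
\]
Split the product at the common point. The two parts are values of independent nonnegative martingales of mean one. By the maximal inequality, the logarithms of their suprema are stochastically dominated by standard exponential variables. A sum of two independent such variables exceeds $z^2-1$ with probability $z^2e^{1-z^2}$. Summing over the $k\le2z^2$ values of $j$ gives at most $6z^4e^{-z^2}$ for $Y$.
\end{proof}

\begin{theorem}\label{general}
Let $1\le N\le n$.
\begin{itemize}
\item[(i)] There is a nondecreasing multi-affine $T_N:[0,1]^n\to[0,1]$ that is unbiased for all sublinear distributions on $[0,1]$, has overshoot at most $N^{-1/2}$, and satisfies
\[
G_{T_N}(m,u)\ge\ell_m(u)-\frac{16}{\sqrt m}\qquad(m\le N,\ 0\le u\le1).
\]
\item[(ii)] Every estimator $f$ with overshoot at most $KN^{-1/2}$, unbiased or not, satisfies
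\[
G_f(m,u)\le\ell_m(u)+\frac{5+11K}{\sqrt m}\qquad(m\le N,\ 0\le u\le1).
\]
\end{itemize}
In particular, among estimators with overshoot at most $N^{-1/2}$, the unbiased estimator $T_N$ has the largest guaranteed value up to $32/\sqrt m$, for all $m\le N$ and all $u$ at once.
\end{theorem}

\begin{proof}
On $\{0,1\}^n$ define the nondecreasing function
\[
L(y)=\max_{|I|\le N}\Big\{\ell_{|I|}(\bar y_I)-\frac{16}{\sqrt{|I|}}\Big\},
\]
the maximum being over windows. We shall raise the small values of $L$ on each $\Omega_s$ until its average is $s/n$. The main point is that the result is still nondecreasing.

\emph{Step 1: the tail of $L$.} Let $m\le N$ be a power of two. For each multiple of $m$ in $\{1,\dots,n\}$, form the cluster $\cC$ of windows that contain it and satisfy $m\le|I|<2m$ and $|I|\le N$. There are at most $n/m$ clusters of scale $m$. Each covers a set $W_\cC$ of at most $4m$ points. Let $L_\cC$ be the maximum above restricted to $\cC$, so that $L=\max_\cC L_\cC$.

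Let $Z$ be uniform on $\Omega_s$, $p=s/n$ and $t\ge-5$. If $L_\cC(Z)>p+t/\sqrt m$, then some $I\in\cC$ has $\ell_{|I|}(\bar Z_I)>p+(11.3+t)/\sqrt m$. Also $b_{|I|}\ge b_m-1.1$, because $b_m^2-b_{|I|}^2\le\frac32\log2$. By (\ref{slope}),
\[
\sqrt{|I|}\,d(\bar Z_I,p)\ge b_m+w,\qquad w:=10+t\ge5.
\]
Apply Lemma \ref{tail}, using $(b_m+w)^4\le w^4e^{4b_m}$ and $12w^4e^{-w^2}\le e^{-w}$. Since $e^{-b_m^2}=\frac mn\sqrt{m/N}$, we obtain
\begin{equation}\label{LC}
\Pr\Big(L_\cC(Z)>p+\frac t{\sqrt m}\Big)\le e^{-10-t}\,\frac mn\sqrt{\frac mN}\,e^{-6b_m}\qquad(t\ge-5).
\end{equation}
Number the scales $j=0,1,\dots$ from the largest down. Then $b_m^2\ge\frac32j\log2\ge j$, so $\sum_me^{-6b_m}\le2$. Integrating (\ref{LC}) over $t\ge-1$ and summing over all clusters gives
\begin{equation}\label{EL}
E\big(L(Z)-p+N^{-1/2}\big)^+\le2e^{-9}N^{-1/2}.
\end{equation}

\emph{Step 2: the estimator.} The function $\psi_s(a)=E\max\{L(Z),a\}$ is continuous, and $\psi_s(a)\ge a$. By (\ref{EL}), $\psi_s(p-N^{-1/2})<p$. So the equation $\psi_s(a)=s/n$ has a largest root $a_s$, and $p-N^{-1/2}\le a_s\le p$. Put
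\[
g(y)=\max\{L(y),a_s\}\quad\text{for }y\in\Omega_s,
\]
and let $T_N$ be the multi-affine extension of $g$.

\emph{Step 3: $a_s\le a_{s+1}$ for $s<n$.} Change a uniformly chosen zero of $Z$ into a one. Call its position $U$ and the result $Z'$. Then $Z'$ is uniform on $\Omega_{s+1}$, and $U$ is uniform on $\{1,\dots,n\}$. If $\max\{L,a_s\}$ increases from $Z$ to $Z'$, then $L(Z')>a_s$ and a window attaining $L(Z')$ contains $U$. Write $m$ for the scale of $\cC$. The first bound in Lemma \ref{ell} gives
\[
\psi_{s+1}(a_s)-\psi_s(a_s)\le\sum_\cC\frac{(1+b_m)^2}m\sum_{j\in W_\cC}\frac1n\Pr\big(L_\cC(Z')>a_s\,\big|\,U=j\big).
\]
Given $U=j$, the point $Z'$ is uniform on $\{y\in\Omega_{s+1}:y_j=1\}$. The same law arises from a uniform point of $\Omega_s$ if we turn coordinate $j$ into a one, or a uniformly chosen zero when coordinate $j$ is already one. By the second bound in Lemma \ref{ell}, this raises $L_\cC$ by at most $4/\sqrt m$. Since $a_s\ge p-1/\sqrt m$, the conditional probability is bounded by (\ref{LC}) with $t=-5$. Summing over powers of two $m\le N$, we get
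\[
\psi_{s+1}(a_s)-\frac sn\le\frac{4e^{-5}}n\sum_m\sqrt{\frac mN}\,(1+b_m)^2e^{-6b_m}\le\frac{16e^{-5}}n<\frac1n.
\]
Thus $\psi_{s+1}(a_s)<(s+1)/n$, and so $a_{s+1}\ge a_s$.

\emph{Step 4: proof of (i).} By Step 3, $g$ and $T_N$ are nondecreasing. The average of $g$ on $\Omega_s$ is $s/n$, so $T_N(t,\dots,t)=t$. Hence $T_N$ takes values in $[0,1]$, and it is unbiased by (\ref{ma}). Since $g\ge L$ and $\ell_m$ is convex, Jensen's inequality gives $T_N(x)\ge\ell_m(\bar x_I)-16/\sqrt m$ whenever $|I|=m\le N$. This is the bound on $G_{T_N}$.

By Jensen's inequality again, $(T_N-\bmu)^+$ is at most the multi-affine extension of the nondecreasing function $(g-\bmu)^+$. Let $Y$ have independent Bernoulli$(\bmu)$ coordinates. From (\ref{ma}), (\ref{EL}) and $g(y)\le\max\{L(y),\bar y\}$,
\[
\hE[(T_N-\bmu)^+]\le E(L(Y)-\bar Y)^++E(\bar Y-\bmu)^+\le\frac{2e^{-9}}{\sqrt N}+\frac1{2\sqrt n}\le\frac1{\sqrt N}.
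\]

\emph{Step 5: proof of (ii).} Let $v=\lceil mu\rceil/m$ and $p=\min\{1,\ell_m(v)+1/\sqrt m\}$. By Lemma \ref{ell}, $p\le\ell_m(u)+5/\sqrt m$. By (\ref{slope}), $\sqrt m\,d(v,p)\le(b_m-1)^+$. Take a classical Bernoulli$(p)$ sample $Y$. By (\ref{bin}), a given window of length $m$ has average at least $u$ with probability at least $\frac15e^{-b_m^2}$. There are $\lfloor n/m\rfloor\ge n/(2m)$ disjoint such windows. Hence
\[
\Pr\big(f(Y)\ge G_f(m,u)\big)\ge1-\exp\Big(-\frac1{10}\sqrt{\frac mN}\Big)\ge\frac1{11}\sqrt{\frac mN}.
\]
Since $E(f(Y)-p)^+\le KN^{-1/2}$, it follows that $G_f(m,u)\le p+11K/\sqrt m$.
\end{proof}

\begin{remark}
Fix $u\in(0,1)$, and let $n/m\to\infty$ with $\log(n/m)=o(m)$. Expanding $\kl$ gives $u-\ell_m(u)\sim b_m\sqrt{2u(1-u)/m}$, which dominates the error terms in Theorem \ref{general}. With overshoot of the parametric order $n^{-1/2}$, the least possible loss is therefore
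\[
u-G_{T_n}(m,u)\sim\sqrt{\frac{3\,u(1-u)\log(n/m)}m}.
\]
If overshoot of order $m^{-1/2}$ is accepted, we take $N=m$ and the sharp constant $3$ becomes $2$.
\end{remark}

Finally we drop the condition on the overshoot and find the exact first-order price of removing the bias of the max-mean estimator.

\begin{proposition}
Let $n/m\to\infty$ with $\log(n/m)=o(m)$. Then
\[
\inf_{f\ \mathrm{unbiased}}\ \sup_{x\in[0,1]^n}\Big(\max_{|I|=m}\bar x_I-f(x)\Big)\sim\sqrt{\frac{\log(n/m)}{2m}},
\]
and $T_m$ attains this asymptotically.
\end{proposition}

\begin{proof}
For $N=m$, (\ref{kl}) gives $u-\ell_m(u)\le\sqrt{\log(n/m)/(2m)}$. So Theorem \ref{general}(i) yields the upper bound.

For the lower bound take a classical Bernoulli$(1/2)$ sample. Let $M+\frac12$ be the largest average over $k=\lfloor n/m\rfloor$ disjoint windows of length $m$. An unbiased $f$ has mean $\frac12$, so the supremum is at least $EM$. Fix $0<\gamma<1$, put $t=\gamma\sqrt{(\log k)/(2m)}$, and let $v=\lceil m(\frac12+t)\rceil/m$. Then $m\kl(v,\frac12)\sim\gamma^2\log k$, so (\ref{bin}) gives $\Pr(M\ge t)\to1$. Comparison with a single window gives $EM^-\le m^{-1/2}=o(t)$. Hence $EM\ge(1-o(1))t$, and we let $\gamma\uparrow1$.
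\end{proof}

The numerical constants in the error terms have not been optimized. We have not determined the best leading constant in Theorem \ref{main}, where the range of the data is unknown.

\end{document}
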